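# SHARP CONVERGENCE CONDITIONS FOR THE QUADRATIC OBJECTIVE PENALTY ALGORITHM WITH A CONVEX POLYNOMIAL LOWER LEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic objective penalty algorithm replaces the two levels of a bilevel program by unconstrained problems with parameters $M$ and $N$. We show that its published convergence theorem is false and prove a sharp replacement. Throughout, the data are continuous, the upper level objective is coercive, the upper level constraints are locally Lipschitz in the lower level variable, and subproblems are solved globally. For convex polynomial lower level problems satisfying Slater's condition, we find the necessary and sufficient growth condition on $M$ and $N$ for every pair of degrees. The published parameter rule works on the whole class exactly when the lower level objective has degree at most four and its constraints have degree at most two. The main tool is an estimate for penalized solutions whose exponent is sharp and independent of the dimension. For convex analytic lower level problems with jointly convex constraints, a variant converges without any constraint qualification. The lower level solutions need not be unique or bounded.

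**Keywords** Bilevel programming, convex polynomial, Hölder exponent, objective penalty function.

## 1 Introduction

We study the problem

$$
\begin{aligned}
\text{(BP)}\quad \min_{x,y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g(x,y)\le 0,\\
& y \text{ solves }\ \min_z\{f_2(x,z): h(x,z)\le 0\},
\end{aligned}
$$

where $x\in R^n$, $y\in R^m$, $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_q)$. Put $X=\{g\le0\}$ and $Y=\{h\le0\}$. A general account of such problems is given in [1].

Penalizing the lower level problem goes back to Aiyoshi and Shimizu [2]. Ishizuka and Aiyoshi [3] penalized both levels and allowed several lower level solutions. Among recent methods, the barrier approach of Jiang, Li, Hong and Zhang [4] assumes Slater's condition and linear independence of the active gradients. Its error estimates require strong convexity, or a linear program with a unique solution. Solla and Royset [5] combine a quadratic penalty with a Tikhonov term. They obtain stationary points under a constraint qualification and a second-order condition, or when the upper level objective is constant on the lower level solution sets. Lu and Mei [6] use a minimax penalty under Slater's condition. Royset [7] allows nonconvex data and recovers global solutions from a semi-infinite lifting, provided that the lower level value function is calm at an optimal $x$.

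Objective penalty functions, which originate with Morrison [8], were applied to (BP) in [9] and [10]. The main result of Jiang, Meng, Shen and Xu [10, Theorem 2.2] asserts convergence of their algorithm for continuous data with $f_1$ coercive. Its proof compares a solution of the penalized problem with a feasible point of (BP). That point need not be feasible for the penalized problem, and the assertion is false.

Our main result, Theorem 4.3, says exactly when convergence holds for convex polynomial lower level problems with Slater's condition. Let $d_0$ and $d_1$ bound the degrees in $y$ of $f_2$ and $h$. Under assumption (A) below, the algorithm converges on every such problem if and only if its parameters satisfy the following condition.

| Degrees | Condition |
|---|---|
| $d_0\le2$, $d_1\le2$ | $M_k=o(N_k^2)$ |
| $d_0\ge4$ even, $d_1\le2$ | $M_k=o(\lvert N_k\rvert^{4/(d_0-1)})$ |
| $d_1\ge4$ | $\log\lvert M_k\rvert=o(\log\lvert N_k\rvert)$ |

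The last condition also suffices for convex analytic lower level problems. For a variant of the algorithm, Theorem 3.4 gives convergence with no constraint qualification or calmness when the constraints are jointly convex. For semialgebraic data it gives convergence of the values for almost all right-hand sides, even if the lower level value function is discontinuous. Examples 2 and 3 show that convexity cannot be dropped and that analyticity cannot be weakened to $C^\infty$. Unlike [4–6], we treat global solutions only, and unlike [7], we need convexity.

The first two rows rest on Theorem 4.1. Suppose that a convex program has a polynomial objective of degree $d\ge4$, quadratic constraints and a Lagrange multiplier. Then each of its solutions lies within $O(|N|^{-2/(d-1)})$ of a penalized solution. For $d\le 2$ the distance is $O(|N|^{-1})$. The error bounds of Wang and Pang [11] and Li [12] measure the opposite distance, from an approximate solution to the solution set, and their exponents can decay exponentially with the dimension. The reduction in Lemma 3.1 and the qualitative form of Lemma 3.2 are classical; see Bank et al. [13] and Belousov and Klatte [14]. To our knowledge, the exponent of Theorem 4.1 and the classification above are new.

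## 2 Objective Penalty Algorithm for (BP)

We write $|\cdot|$ for the Euclidean norm and $a_+$ for the componentwise positive part, and put $Q(t)=t_+^2$. The letters $K$ and $c$ denote positive constants that may change from line to line.

Let $S(x,u)$ be the set of minimizers of $f_2(x,\cdot)$ subject to $h(x,\cdot)\le u$. Put

$$
S(x)=S(x,0),\qquad \varphi(x)=\inf\{f_2(x,z):h(x,z)\le0\},
$$

$$
v(\sigma,u)=\inf\{f_1(x,y):g(x,y)\le\sigma,\ y\in S(x,u)\},\qquad v^*=v(0,0).
$$

Our basic assumption is the following.

**(A)** The functions $f_1,f_2,g,h$ are continuous, $f_1(x,y)\to+\infty$ as $|(x,y)|\to\infty$, each $g(x,\cdot)$ is locally Lipschitz, and (BP) has a feasible point.

For $\theta\in\{0,1\}$ let $G=|g_+|^2+\theta|h_+|^2$, and define

$$
F_1(x,y;M)=Q(f_1(x,y)-M)+M^2G(x,y),
$$

$$
F_2(x,y;N)=Q(f_2(x,y)-N)+N^2|h(x,y)_+|^2 .
$$

Let $S_N(x)$ be the set of minimizers of $F_2(x,\cdot\,;N)$ on $R^m$.

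**QOPFA Algorithm**

**Step 1** Fix $\theta$ and negative sequences $M_k,N_k\to-\infty$. Set $k=1$.

**Step 2** Find a global solution $(x^k,y^k)$, if there is one, of

$$
\mathrm{BP}(M_k,N_k)\qquad \min_{x,y}\ F_1(x,y;M_k)\quad\text{s.t.}\quad y\in S_{N_k}(x).
$$

**Step 3** Increase $k$ by one and return to Step 2.

The algorithm of [10] is the case $\theta=0$, $M_k=a^{k-1}M_1$, $N_k=a^{k-1}N_1$ with $a>1$, together with a stopping test. We omit the test because of Example 1. The term added by $\theta=1$ is used in [10, Section 3].

We say that the algorithm *converges* if $\mathrm{BP}(M_k,N_k)$ is solvable for all large $k$, every sequence of solutions is bounded, and all its limit points are optimal for (BP).

The first lemma is a form of Everett's observation [15].

**Lemma 2.1** *Let $y\in S_N(x)$, $N<f_2(x,y)$ and $u=h(x,y)_+$. Then $y\in S(x,u)$. Moreover, every $z$ with $f_2(x,z)\le f_2(x,y)$ and $h(x,z)\le u$ belongs to $S_N(x)$.*

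*Proof* For such a $z$ we have $F_2(x,z;N)\le F_2(x,y;N)$. The inequality would be strict if $f_2(x,z)<f_2(x,y)$. ∎

Call a feasible point $(x^*,y^*)$ of (BP) *recovered* if, for large $k$, there are $z^k\in S_{N_k}(x^*)$ with $z^k\to y^*$ and $|M_k|G(x^*,z^k)\to0$.

**Theorem 2.2** *Suppose that* (A) *holds and that $v^*$ is the infimum of $f_1$ over the recovered points. Suppose also that $\theta=1$ or that $\varphi$ is locally bounded above.*

(i) *The subproblems are solvable for large $k$. The iterates are bounded, their limit points lie in $X\cap Y$, and*

$$
\liminf_{(\sigma,u)\to0}v(\sigma,u)\le\liminf_k f_1(x^k,y^k)\le\limsup_k f_1(x^k,y^k)\le v^*,
$$

*where the first lower limit includes the point $(\sigma,u)=0$.*

(ii) *If $\varphi<+\infty$ and $\varphi$ is upper semicontinuous, then the algorithm converges.*

*Proof* (i) The graph of $S_{N_k}$ is closed, and it is nonempty for large $k$. Since $F_1$ is continuous and coercive, the subproblem is solvable. For large $k$ we have $M_k<\min f_1$, so minimizing $F_1$ is the same as minimizing

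$$
\Phi_k=\frac{F_1-M_k^2}{2|M_k|}=f_1+\frac{f_1^2}{2|M_k|}+\frac{|M_k|}{2}G .
$$

For every recovered point $(x^*,y^*)$,

$$
f_1(x^k,y^k)+\frac{|M_k|}{2}G(x^k,y^k)\le\Phi_k(x^*,z^k)\longrightarrow f_1(x^*,y^*). \tag{2.1}
$$

Hence the iterates are bounded, $G(x^k,y^k)\to0$, and $\limsup f_1(x^k,y^k)\le v^*$.

Put $\sigma^k=g(x^k,y^k)_+$ and $u^k=h(x^k,y^k)_+$. Then $\sigma^k\to0$, and $u^k\to0$ if $\theta=1$. If instead $\varphi$ is locally bounded above, there is a constant $B$ such that, for each $k$, some $z$ satisfies $h(x^k,z)\le0$ and $f_2(x^k,z)\le B$. Comparing $y^k$ with $z$ in $F_2$ gives

$$
N_k^2|u^k|^2\le Q(B-N_k)-Q(f_2(x^k,y^k)-N_k)=O(|N_k|),
$$

so again $u^k\to0$. By Lemma 2.1, $y^k\in S(x^k,u^k)$ for large $k$. Therefore $f_1(x^k,y^k)\ge v(\sigma^k,u^k)$, which proves (i).

(ii) Since $u^k\ge0$, we have $f_2(x^k,y^k)\le\varphi(x^k)$ for large $k$. Every limit point $(\bar x,\bar y)$ thus satisfies $f_2(\bar x,\bar y)\le\varphi(\bar x)$. It is feasible for (BP), and it is optimal by (i). ∎

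**Example 1** The test in [10] stops when the iterate lies in $X\cap Y$ with $M_k<f_1$ and $N_k<f_2$. It does not certify optimality. Take $f_2=(y-x)^2$, $h=-y$, no upper level constraints, and any $M_1,N_1<0$.

The point $P=(-1,0)$ is feasible for (BP), but $\partial_yF_2(P;N_1)\ne0$. So $P$ has a distance $\delta>0$ from the graph of $S_{N_1}$. This graph contains $P'=(1,1)$. Let

$$
f_1(x,y)=\min\{2|(x,y)-P|/\delta,\ 1+|(x,y)-P'|\}.
$$

The first iterate is $P'$, and it passes the test. However, $f_1(P')=1>0=v^*$.

**Example 2** Take $f_1=x^2+(y+1)^2$, $f_2=-y^2$ and $h=(y-1,\,-2y-2)$, with no upper level constraints. Then $S(x)=\{-1,1\}$ and $v^*=0$.

Let $N<-1$. If $y<-1$, then $-y$ gives a smaller value of $F_2$ than $y$. If $-1\le y\le0$, then the value at $y$ is at least the value at $1$, where $\partial_yF_2<0$. Thus $S_N(x)\subset(0,\infty)$. For every choice of parameters, $f_1(x^k,y^k)\ge1$ for large $k$.

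## 3 Objective Penalty Function with a Convex Analytic Lower Level Problem

In this section we use the following assumption.

**(B)** For each $x$, the functions $f_2(x,\cdot)$ and $h_j(x,\cdot)$ are convex and real analytic on $R^m$.

Under (B), the constraint $y\in S_N(x)$ is the equation $\nabla_yF_2(x,y;N)=0$, so each subproblem has a single level.

We need two known facts. First, a finite convex function that is constant on a line is constant on every parallel line [16, Section 8]. Second, let $\psi\ge0$ be continuous and subanalytic on a closed ball about $0$, and let it vanish only at $0$. Then Łojasiewicz's inequality gives $|e|\le K\psi(e)^\beta$ on that ball, for some $\beta\in(0,1]$ [17, Theorem 6.4].

Let $p_1,\dots,p_r$ be convex analytic functions on a Euclidean space. Put $C(u)=\{y:p_i(y)\le u_i\text{ for all }i\}$, and suppose that $C(0)\neq\emptyset$. Let $I_0$ be the set of indices $i$ for which $p_i$ vanishes identically on $C(0)$. Put $\psi=\max_{i\in I_0}(p_i)_+$, with $\psi=0$ if $I_0$ is empty.

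**Lemma 3.1** *The origin can be moved to a point of $C(0)$ so that the following hold, where $L$ is the linear span of $C(0)$.*

(i) *$p_i(0)<0$ for $i\notin I_0$.*

(ii) *$p_i(y+\ell)=p_i(y)$ for $i\in I_0$, $\ell\in L$ and all $y$.*

(iii) *$\psi>0$ on $L^\perp\setminus\{0\}$. There is $\beta\in(0,1]$ such that $|e|\le K\psi(e)^\beta$ for all $e\in L^\perp$ with $\psi(e)$ small enough.*

*Proof* For each $i\notin I_0$ choose a point of $C(0)$ at which $p_i<0$. Take their average as the origin, or any point of $C(0)$ if there is no such $i$. This gives (i).

The set $C(0)$ has nonempty interior in $L$. By analyticity, each $p_i$ with $i\in I_0$ vanishes on $L$. The first fact above gives (ii).

If $e\in L^\perp$ and $\psi(e)=0$, then $se\in C(0)$ for small $s>0$, so $e=0$. By convexity, the points of $L^\perp$ at which $\psi$ is small lie in the unit ball. Łojasiewicz's inequality now gives (iii). ∎

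**Lemma 3.2** *Let $y^*\in C(0)$. There is $\beta\in(0,1]$ such that*

$$
\operatorname{dist}(y^*,C(u))\le K|u|^\beta
$$

*for all sufficiently small $u$ with $C(u)\ne\emptyset$. If all $p_i$ are polynomials of degree at most two, one can take $\beta=1$.*

*Proof* Use the coordinates of Lemma 3.1. The set

$$
D(u)=\{e\in L^\perp:p_i(e)\le u_i,\ i\in I_0\}
$$

contains the projection of $C(u)$ onto $L^\perp$, so it is nonempty. Let $e(u)$ be its point of least norm. By Lemma 3.1(iii), $|e(u)|\le K|u|^\beta$.

Consider $y=(1-s)y^*+e(u)$ with $0\le s\le1$. For $i\in I_0$ we have $p_i(y)=p_i(e(u))\le u_i$. For $i\notin I_0$, convexity and local Lipschitz continuity give $p_i(y)\le-cs+K|e(u)|$. Hence $y\in C(u)$ for $s=(K|e(u)|+|u|)/c$, and

$$
\operatorname{dist}(y^*,C(u))\le K(|e(u)|+|u|).
$$

It remains to prove that $|e(u)|\le K|u|$ in the quadratic case. Write $p_i(y)=b_i\cdot y+|A_iy|^2$ for $i\in I_0$. If the bound fails, there are $u^k\to0$ such that $e_k=e(u^k)$ and $\rho_k=|e_k|$ satisfy $|u^k|/\rho_k\to0$. We know that $\rho_k\to0$, and we may assume that $e_k/\rho_k\to\xi$. Put $e_k'=e_k-\rho_k\xi/2\in L^\perp$, and let $i\in I_0$.

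If $b_i\cdot\xi<0$, then $p_i(e'_k)/\rho_k\to b_i\cdot\xi/2<0$. Thus $p_i(e'_k)\le u^k_i$ for large $k$.

If $b_i\cdot\xi\ge0$, then

$$
p_i(e'_k)-p_i(e_k)\le\rho_k^2\Big(\tfrac14|A_i\xi|^2-A_i(e_k/\rho_k)\cdot A_i\xi\Big).
$$

The bracket is zero when $A_i\xi=0$, and otherwise tends to $-\frac34|A_i\xi|^2<0$. Again $p_i(e_k')\le u_i^k$ for large $k$.

So $e'_k\in D(u^k)$ for large $k$, while $|e'_k|/\rho_k\to1/2$. This contradicts the choice of $e_k$. ∎

**Lemma 3.3** *Fix $x$ such that $f=f_2(x,\cdot)$ and the components of $h=h(x,\cdot)$ are convex and analytic. Let $y^*\in S(x)$. There is $\beta>0$ such that, as $N\to-\infty$, some $y_N\in S_N(x)$ satisfy*

$$
|y_N-y^*|=O(|N|^{-\beta}),\qquad |h(y_N)_+|^2=o(|N|^{-1}).
$$

*If $S(x)=\{y^*\}$, then all points of $S_N(x)$ tend to $y^*$ uniformly.*

*Proof* Write $\varphi=\varphi(x)$ and $F_2(y)=F_2(x,y;N)$. Apply Lemma 3.1 to the system $f-\varphi\le0$, $h\le0$, whose solution set is $S(x)$. The function $f-\varphi$ vanishes on $S(x)$. Let $J_0$ index the $h_j$ that do so too. The function

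$$
F^\circ=Q(f-N)+N^2\sum_{j\in J_0}Q(h_j)
$$

is convex and invariant under translations by $L$, and $F^\circ\le F_2$.

Choose $\rho>0$ so small that $h_j<0$ on the ball $|y|\le\rho$ for all $j\notin J_0$. On this ball $F^\circ=F_2$. For $e\in L^\perp$ with $|e|=\rho$ we have $\psi(e)\ge c$. For large $|N|$,

$$
F^\circ(e)-F^\circ(0)=(f(e)-\varphi)(f(e)+\varphi-2N)+N^2\sum_{j\in J_0}Q(h_j(e)).
$$

This is positive if $f(e)-\varphi\ge c$. Otherwise it is at least $c^2N^2-O(|N|)$, which is also positive.

By convexity, $F^\circ$ has minimizers on $L^\perp$, and they all lie in the ball. Let $e_N$ be one of them. It minimizes $F^\circ$ on $R^m$, hence also $F_2$. Since $\rho$ can be taken arbitrarily small, $e_N\to0$. If $S(x)$ is a single point, then $L=\{0\}$ and every minimizer of $F_2$ minimizes $F^\circ$. This gives the last assertion.

Put $u_N=h(e_N)_+$. From $F_2(e_N)\le F_2(0)$ we obtain

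$$
f(e_N)\le\varphi,\qquad N^2|u_N|^2\le2(\varphi-N)(\varphi-f(e_N)). \tag{3.1}
$$

Thus $|u_N|^2=o(|N|^{-1})$. Since $\psi(e_N)\le|u_N|$, Lemma 3.1(iii) bounds $|e_N|$, and hence $\varphi-f(e_N)$, by a negative power of $|N|$.

By Lemma 2.1, the nonempty set

$$
\{z:f(z)-\varphi\le f(e_N)-\varphi,\ h(z)\le u_N\} \tag{3.2}
$$

is contained in $S_N(x)$. Let $y_N$ be its point nearest to $y^*$, and apply Lemma 3.2. ∎

By *Slater's condition* we mean that for every $x$ there is $\hat z$ with $h_j(x,\hat z)<0$ for all $j$.

**Theorem 3.4** *Suppose that* (A) *and* (B) *hold. Let $\log|M_k|=o(\log|N_k|)$. If $g$ does not depend on $y$, it is enough that $M_k=O(|N_k|)$.*

(i) *If $\varphi<+\infty$ is upper semicontinuous, then the algorithm converges for both values of $\theta$. This is the case under Slater's condition.*

(ii) *If $\theta=1$ and $h(x,y)=a(x)+b(x,y)$, where $a$ is continuous and the components of $b$ are convex and analytic in $(x,y)$, then the algorithm converges.*

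(iii) *If $\theta=1$ and $v$ is lower semicontinuous at $0$, then $f_1(x^k,y^k)\to v^*$. For semialgebraic data, there is a null set of $(\sigma,u)$ outside which this applies to the problem with constraints $g\le\sigma$, $h\le u$, whenever that problem is feasible.*

*Proof* Let $(x^*,y^*)$ be feasible, and take $y_N$ from Lemma 3.3. Local Lipschitz continuity gives

$$
G(x^*,y_N)\le K|y_N-y^*|^2=O(|N|^{-2\beta}).
$$

If $g$ does not depend on $y$, then also $G(x^*,y_N)=o(|N|^{-1})$. In both cases every feasible point is recovered, so Theorem 2.2 applies.

(i) Only the last sentence needs proof. Let $h(\bar x,z)\le0$, let $\hat z$ be a Slater point at $\bar x$, and put $z_s=(1-s)z+s\hat z$ with $0<s\le1$. Then $h(x,z_s)\le0$ for $x$ near $\bar x$. Hence $\limsup_{x\to\bar x}\varphi(x)\le f_2(\bar x,z_s)$. Let $s\to0$ and take the infimum over $z$.

(ii) Let $(x^k,y^k)\to(\bar x,\bar y)$ along a subsequence, and let $h(\bar x,z)\le0$. With $u^k=h(x^k,y^k)_+\to0$, consider the system in $(x',z')$

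$$
b(x',z')+a(\bar x)\le u^k+a(\bar x)-a(x^k),\qquad \pm(x'-\bar x)\le\pm(x^k-\bar x).
$$

It is solved by $(x^k,y^k)$. Its right-hand sides tend to zero, and $(\bar x,z)$ solves the system with zero right-hand sides. By Lemma 3.2, there are $z_k'\to z$ with $h(x^k,z_k')\le u^k$.

Since $y^k\in S(x^k,u^k)$, we have $f_2(x^k,y^k)\le f_2(x^k,z_k')$. In the limit, $f_2(\bar x,\bar y)\le f_2(\bar x,z)$. So $(\bar x,\bar y)$ is feasible, and it is optimal by Theorem 2.2(i).

(iii) The first assertion is Theorem 2.2(i). For semialgebraic data, $v$ is semialgebraic by the Tarski–Seidenberg theorem, and $v\ge\min f_1$. The set $\{v<+\infty\}$ has a null boundary. On its interior, $v$ is $C^1$ outside a closed semialgebraic set of lower dimension [18]. ∎

The semicontinuity in (i) is necessary in the following sense. Suppose that the sets $S(x)$ are nonempty and locally bounded, and that $\varphi$ is not upper semicontinuous. Then the graph of $S$ has a limit point outside it. If $f_1$ is the squared distance to that point and there are no upper level constraints, then (BP) has no optimal solution.

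Part (ii) covers, for instance, the lower level problem $\min\{y:y^2\le0\}$, whose value function is not calm; compare [7, Example 2.7].

**Example 3** Let $\eta$ be a convex nondecreasing $C^\infty$ function on $[0,\infty)$ that is constant near $0$ and satisfies $\eta(\rho)=\rho$ for $\rho\ge1/2$. With $y=(z,w)$, take

$$
f_1=x^2+z^2+(w-1)^2,\qquad f_2=z+\eta(|y|)-w,\qquad h=(-z,\ 1-w,\ w-2),
$$

and no upper level constraints. Then $f_2$ is convex and $C^\infty$, Slater's condition holds, $S(x)=\{0\}\times[1,2]$, and $v^*=0$.

Let $N<-1$ and $|y-(0,1)|\le1/4$. If $\partial_zF_2=0$, then $z<0$. In that case $\partial_wf_2=w/|y|-1<0$, and so $\partial_wF_2<0$. Thus $S_N(x)$ misses this ball, and no choice of parameters gives convergence.

## 4 Objective Penalty Function with a Convex Polynomial Lower Level Problem

A nonconstant convex polynomial has degree $1,2,4,6,\dots$. Put

$$
\alpha(1)=\alpha(2)=1,\qquad \alpha(d)=\frac{2}{d-1}\quad(d=4,6,\dots).
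$$

**Theorem 4.1** *Fix $x$. Suppose that $f=f_2(x,\cdot)$ is a convex polynomial of degree at most $d$, and that the components of $h=h(x,\cdot)$ are convex polynomials of degree at most two. Let $y^*\in S(x)$, and suppose that there is $\lambda\ge0$ with $f+\lambda\cdot h\ge\varphi(x)$ on $R^m$. Then*

$$
\operatorname{dist}(y^*,S_N(x))=O(|N|^{-\alpha(d)})\qquad(N\to-\infty).
$$

Such a multiplier exists under Slater's condition, and also when $h$ is affine [16, Theorem 28.2].

*Proof* Keep the notation of the proof of Lemma 3.3, so that $0\in S(x)$ and $e_N\to0$. The multiplier gives $\varphi-f(e_N)\le|\lambda||u_N|$. Together with (3.1), this yields

$$
|u_N|+|f(e_N)-\varphi|=O(|N|^{-1}). \tag{4.1}
$$

If $d\le2$, the result follows from Lemma 3.2, with $\beta=1$, applied to (3.2).

Let $d\ge4$ and $\alpha=\alpha(d)$. Put $H=\frac12|h_+|^2$ and $t=(f(e_N)-N)/N^2$. Then $t|N|\to1$, and $\nabla F_2(e_N)=0$ reads

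$$
\nabla f(e_N)+\nabla H(e_N)/t=0. \tag{4.2}
$$

As is usual in sensitivity analysis [19], we compare $e_N$ with a solution of a quadratic model.

*The quadratic model.* Let $\tilde f$ be the second-order Taylor polynomial of $f$ at $0$. It is convex. The function $f+\lambda\cdot h$ attains its minimum $\varphi$ at $0$. The convex function $\tilde f+\lambda\cdot h$ has the same value and gradient there, so $\tilde f+\lambda\cdot h\ge\varphi$.

It follows that $\tilde f(y)+|u|^2/(2t)$ is bounded below on $\{(y,u):h(y)\le u\}$. A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there [14]. Hence $\tilde f+H/t$ has a minimizer $\zeta'$. With $u'=h(\zeta')_+$,

$$
\varphi-|\lambda||u'|+\frac{|u'|^2}{2t}\le\tilde f(\zeta')+\frac{|u'|^2}{2t}\le\varphi .
$$

So $|u'|+|\tilde f(\zeta')-\varphi|=O(t)$. Every point of $\{\tilde f\le\tilde f(\zeta'),\ h\le u'\}$ is also a minimizer. Lemma 3.2 with $\beta=1$, applied at the point $0$, therefore gives a minimizer $\zeta$ with

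$$
|\zeta|=O(t),\qquad\nabla\tilde f(\zeta)+\nabla H(\zeta)/t=0. \tag{4.3}
$$

*The directions in which $f$ is not affine.* Put $f_0(y)=f(y)-\varphi-\nabla f(0)\cdot y$. Let $W$ be the set of $\xi$ for which $f_0$ vanishes on the line $R\xi$. Then $f_0$ is invariant under translations by $W$, and $W$ is a subspace. Let $\Pi$ be the orthogonal projection onto $W^\perp$. We claim that

$$
(\nabla f(y)-\nabla f(z))\cdot(y-z)\ge c\,|\Pi(y-z)|^d\qquad(|y|,|z|\le1). \tag{4.4}
$$

We may assume that $\Pi(y-z)=\rho\xi$ with $|\xi|=1$ and $0<\rho\le2$. Since $f_0=f_0\circ\Pi$, the left side equals $\rho^2\int_0^1\kappa(\rho s)\,ds$, where

$$
\kappa(s)=\xi^T\nabla^2f(z+s\xi)\,\xi=\sum_{i=0}^{d-2}\kappa_is^i\ge0 .
$$

If $\kappa$ were zero, $f$ would be affine on $z+R\xi$ and hence on $R\xi$. This would give $\xi\in W$, which is impossible. By compactness, $\sum|\kappa_i|$ is therefore bounded away from zero, uniformly in $z$ and $\xi$. The equivalence of norms on polynomials of degree at most $d-2$ gives

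$$
\int_0^1\kappa(\rho s)\,ds\ge c\sum_i|\kappa_i|\rho^i\ge c\,(\rho/2)^{d-2}\sum_i|\kappa_i| .
$$

This proves (4.4).

The remainder $f-\tilde f$ is also invariant under translations by $W$. Its gradient at $\zeta$ thus lies in $W^\perp$, and it has norm $O(t^2)$. By (4.2), (4.3) and the monotonicity of $\nabla H$,

$$
(\nabla f(e_N)-\nabla\tilde f(\zeta))\cdot(e_N-\zeta)\le0 .
$$

Combining this with (4.4), we find

$$
c\,|\Pi(e_N-\zeta)|^d\le(\nabla\tilde f(\zeta)-\nabla f(\zeta))\cdot(e_N-\zeta)\le Kt^2\,|\Pi(e_N-\zeta)| .
$$

Hence $|\Pi e_N|=O(t^\alpha)$. By (4.1), also

$$
\nabla f(0)\cdot e_N=f(e_N)-\varphi-f_0(\Pi e_N)=O(t^\alpha).
$$

*The remaining directions.* Consider the system in $z$

$$
\pm\Pi z\le\pm\Pi e_N,\qquad\nabla f(0)\cdot z\le\nabla f(0)\cdot e_N,\qquad h(z)\le u_N .
$$

It is solved by $e_N$. Every solution satisfies $f(z)\le f(e_N)$, and so lies in $S_N(x)$ by Lemma 2.1. The functions on the left have degree at most two, and the right-hand sides are $O(t^\alpha)$.

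The polynomial $f$ is constant on the segment $[0,y^*]\subset S(x)$, and hence on $Ry^*$. So $\Pi y^*=0$ and $\nabla f(0)\cdot y^*=0$. Thus $y^*$ solves the system with zero right-hand sides. Lemma 3.2 with $\beta=1$ completes the proof. ∎

We next construct problems on which the penalized solutions converge slowly. Consider a convex polynomial program $\min\{f(y):h(y)\le0\}$ that satisfies Slater's condition and has $0$ as its only solution. Put

$$
P_t=f+\frac{|h_+|^2}{2t}.
$$

As in Lemma 3.3, we have $P_t>P_t(0)$ on any fixed sphere about $0$ once $t>0$ is small. So $P_t$ is coercive for small $t$, and its minimizers tend to $0$. Say that the program has *lag* $\gamma$ if, for some fixed coordinate $w$ and all small $t$, every minimizer of $P_t$ satisfies $|w|\ge ct^\gamma$.

**Lemma 4.2** (i) *For each $d\in\{1,2,4,6,\dots\}$ there is a program with lag $\alpha(d)$, one linear constraint, and an objective of degree at most $d$.*

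(ii) *For each integer $\nu\ge0$ there is a program with lag $(2/3)^\nu$, a linear objective, and constraints of degree at most four.*

*Proof* For $\min\{z:-z\le0\}$, the minimizer of $P_t$ is $z=-t$. This settles the cases $d\le2$ and $\nu=0$.

For even $d\ge4$, put $A(b)=1+b/2+b^2$ and

$$
\chi_d(a,b)=a^2A(b)+\Lambda(a^2+b^2)^{d/2}.
$$

The Hessian of $a^2A(b)$ has nonnegative diagonal entries and determinant $4a^2(A-A'^2)$. It is positive semidefinite for $|b|\le1/8$. For $|b|\ge1/8$, its entries are bounded by $K\rho^{d-2}$, where $\rho^2=a^2+b^2$. The Hessian of $\rho^d$ is at least $d\rho^{d-2}$ times the identity. We can therefore fix $\Lambda>0$ so that $\chi_d$ is convex.

The function $\chi_d$ is positive except at the origin, and it is strictly convex in $b$. Let $b_d(a)$ minimize $\chi_d(a,\cdot)$. Take $b=-c|a|^{2/(d-1)}$ with $c$ small. For small $a\ne0$ we have $|a|\le|b|\le1/8$, and so

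$$
\partial_b\chi_d=a^2\big(\tfrac12+2b\big)+\Lambda d\,b\rho^{d-2}\ge a^2\big(\tfrac14-\Lambda d\,2^{d/2-1}c^{d-1}\big)>0 .
$$

Hence

$$
|b_d(a)|\ge c|a|^{2/(d-1)}\quad\text{for small }a. \tag{4.5}
$$

(i) Take $\min\{z+\chi_d(z,w):-z\le0\}$. At a minimizer of $P_t$ we have $(-z)_+/t=1+\partial_a\chi_d\to1$ and $w=b_d(z)$. Now (4.5) gives lag $\alpha(d)$.

(ii) Suppose that a program of the required kind has rational lag $\gamma$, with coordinate $w$ and constant $c$. The function

$$
\Delta(t)=\min\{P_t(y):|w|\le ct^\gamma/2\}-\min P_t
$$

is positive and semialgebraic for small $t$. So is the largest norm of a minimizer of $P_t$, which tends to zero. A positive semialgebraic function of $t$ is asymptotic to a multiple of a power of $t$ as $t\downarrow0$ [18]. Hence there are $\tau,\beta>0$ such that, for small $t$, we have $\Delta(t)\ge t^\tau$ and all minimizers have norm at most $t^\beta$.

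Choose an integer $r\ge1$ with $2^r\beta>\tau$. Add variables $w',s_0,\dots,s_r$, replace $f$ by $f+s_r$, and add the constraints

$$
\chi_4(w,w')\le s_0,\qquad s_{i-1}^2\le s_i\quad(1\le i\le r).
$$

The new program has a linear objective and constraints of degree at most four. It satisfies Slater's condition, and its only solution is $0$.

Minimizing its penalty function over $s_r$, and then over the other $s_i$, gives

$$
P_t(y)-t/2+\Gamma_t(\chi_4(w,w')),
$$

where

$$
\Gamma_t(a)=\min_{s_0,\dots,s_{r-1}}\Big\{s_{r-1}^2+\frac1{2t}\Big[Q(a-s_0)+\sum_{i=1}^{r-1}Q(s_{i-1}^2-s_i)\Big]\Big\}.
$$

The expression in braces is jointly convex and is coercive in $s$. Thus $\Gamma_t$ is convex, $\Gamma_t(0)=0$, and $\Gamma_t(a)>0$ for $a>0$. In particular, $\Gamma_t$ is strictly increasing on $[0,\infty)$, so every new minimizer has $w'=b_4(w)$. The choice $s_i=a^{2^i}$ shows that $\Gamma_t(a)\le a^{2^r}$ for $a\ge0$.

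At an old minimizer, $\chi_4(w,0)\le t^\beta$ for small $t$. Comparing with that point, we see that every new minimizer satisfies

$$
P_t(y)\le\min P_t+t^{2^r\beta}<\min P_t+\Delta(t).
$$

Therefore $|w|>ct^\gamma/2$. Since $w\to0$, (4.5) shows that the new program has lag $2\gamma/3$ in the coordinate $w'$. Induction completes the proof. ∎

For $d_0,d_1\in\{1,2,4,6,\dots\}$, let $\mathcal P(d_0,d_1)$ be the class of problems (BP), in all dimensions, with the following properties. They satisfy (A) and Slater's condition. For every $x$, the functions $f_2(x,\cdot)$ and $h_j(x,\cdot)$ are convex polynomials of degrees at most $d_0$ and $d_1$, respectively.

**Theorem 4.3** *Fix $\theta\in\{0,1\}$ and sequences $M_k,N_k\to-\infty$. The algorithm converges on every problem of $\mathcal P(d_0,d_1)$ if and only if*

$$
\begin{cases}
M_k=o\big(|N_k|^{2\alpha(d_0)}\big), & \text{when } d_1\le2,\\[2pt]
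\log|M_k|=o(\log|N_k|), & \text{when } d_1\ge4 .
\end{cases}
$$

*In particular, the rule $M_k=a^{k-1}M_1$, $N_k=a^{k-1}N_1$ gives convergence on the whole class if and only if $d_0\le4$ and $d_1\le2$.*

*Proof* For $d_1\ge4$, sufficiency is Theorem 3.4(i). Let $d_1\le2$, and let $(x^*,y^*)$ be feasible. Theorem 4.1 gives $z^k\in S_{N_k}(x^*)$ with $z^k\to y^*$ and

$$
|M_k|G(x^*,z^k)=O\big(|M_k||N_k|^{-2\alpha(d_0)}\big)\to0 .
$$

So every feasible point is recovered. By Slater's condition, $\varphi<+\infty$ is upper semicontinuous, and Theorem 2.2(ii) applies.

Now suppose that the condition fails. By Lemma 4.2, there is a program of the permitted degrees, with some lag $\gamma$, such that $|M_k||N_k|^{-2\gamma}\ge\delta>0$ along a subsequence. Use this program as the lower level problem, independently of $x\in R$.

By Lemma 3.3, the points $y\in S_N$ tend to $0$ uniformly. As in (4.2), each of them minimizes $P_t$ with $t=(f(y)-N)/N^2$, and $t|N|\to1$. Thus its coordinate $w$ satisfies $|w|\ge c|N|^{-\gamma}$.

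Choose $B$ with $B^2c^2\delta>10$, and take

$$
f_1=x^2+|y|^2,\qquad g_{\pm}=B\big(\pm w-x^2(x-1)\big).
$$

This problem belongs to $\mathcal P(d_0,d_1)$. Its feasible points have $y=0$ and $x\in\{0\}\cup[1,\infty)$, and its only optimal solution is the origin.

Let $k$ be a large index of the subsequence, and let $y\in S_{N_k}$. The point $(2,y)$ is feasible for the subproblem and satisfies $g_\pm<0$. It has a smaller value of $\Phi_k$ than $(x,y)$ for any $x>2$. If $x\le1$, then $\max g_\pm\ge B|w|$. Since $h$ does not depend on $x$,

$$
\Phi_k(x,y)-\Phi_k(2,y)\ge\tfrac12|M_k|B^2w^2-5\ge\tfrac12B^2c^2\delta-5>0 .
$$

Hence $1<x^k\le2$ along the subsequence, and the iterates have a limit point that is not optimal.

The last assertion follows from $2\alpha(4)=4/3>1$ and $2\alpha(6)=4/5<1$. ∎

**Corollary 4.4** *Suppose that* (A) *holds. Let $(x^*,y^*)$ be an optimal solution at which the hypotheses of Theorem 4.1 hold, and let $f_1(x^*,\cdot)$ be locally Lipschitz. Take $\theta=1$ and $|M_k|=|N_k|^{\alpha}$ with $\alpha=\alpha(d)$. Then*

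$$
f_1(x^k,y^k)\le v^*+O(|N_k|^{-\alpha}).
$$

*If also $v(\sigma,u)\ge v^*-K|(\sigma,u)|$ near $0$, then*

$$
|f_1(x^k,y^k)-v^*|+|g(x^k,y^k)_+|+|h(x^k,y^k)_+|=O(|N_k|^{-\alpha}).
$$

*The exponent cannot be increased.*

*Proof* Put $\mu_k=|N_k|^{-\alpha}$ and $s_k=G(x^k,y^k)^{1/2}$. Theorem 4.1 and (2.1) give

$$
f_1(x^k,y^k)+\frac{s_k^2}{2\mu_k}\le v^*+K\mu_k ,
$$

which proves the first estimate. Under the additional hypothesis, the proof of Theorem 2.2 gives $f_1(x^k,y^k)\ge v^*-Ks_k$. Hence $s_k^2\le2K\mu_k(s_k+\mu_k)$, so $s_k=O(\mu_k)$ and the second estimate follows.

For sharpness, take the lower level problem of Lemma 4.2(i), $f_1=x^2+|y|^2+|w|$, and no upper level constraints. Then $v\ge0=v^*$, while $f_1(x^k,y^k)\ge c\mu_k$. ∎

For semialgebraic data, the additional hypothesis holds for almost all right-hand sides at which the problem is feasible, by the proof of Theorem 3.4(iii).

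**Example 4** In the proof of Theorem 4.3, take the lower level problem

$$
\min\{z+\chi_6(z,w):z\ge0\}
$$

and the parameter rule of [10]. All data are polynomials, and the lower level problem is convex, with one linear constraint and a unique solution.

The point $y=0$ is never stationary for $F_2$. By Lemma 2.1, the stopping test of [10] is therefore never met. The inequalities $M_k<f_1$ and $N_k<f_2$ hold at the iterates for large $k$, yet every limit point has $x\ge1$ and is not optimal. Thus [10, Theorem 2.2(ii)] fails even for this problem. By Theorem 4.3, convergence is restored by any choice with $M_k=o(|N_k|^{4/5})$.

All these results concern global solutions of the subproblems. We do not know whether the same thresholds govern the limits of local solutions.
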